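# When Is Piecewise Sparse Attention Wiser? The Optimal Error Exponent on Scale-Invariant Gaussian Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Piecewise sparse attention (PISA) approximates skipped key-value blocks by their means and one covariance matrix shared by all blocks. We ask how much accuracy the sharing costs, and when approximating is better than dropping. We answer both questions for a fixed query and $L$ tokens with i.i.d. Gaussian Haar details, a scale-invariant model in which the logits have variance $2\beta^2\ln L$. For every $\beta>0$ and $0<\alpha<1$, and non-degenerate values, we determine the optimal error exponent among all adaptive methods that read the means and covariance matrices of $L^{\alpha+o(1)}$ dyadic blocks. Coarse-to-fine Top-$K$ routing attains it with at most two shared matrices per level, so block-wise matrices cannot improve it. For this routing, with values correlated with the logits and $\alpha\ne1-\beta^2$, approximating beats dropping by a power of $L$ exactly when $\beta^2<(1+\alpha)/(1-\alpha)$. Beyond this curve, dropping already attains the optimal exponent.

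## 1 Introduction

Block sparse attention evaluates a few key-value blocks per query and drops the others. PISA, introduced by Li et al. [1], approximates the others by a Taylor expansion around their centroids. The first-order term needs a key-value covariance matrix $\boldsymbol H_j$ for each block. Loading these matrices is slow, so PISA substitutes their average $\bar{\boldsymbol H}$. In the reported ablations, this loses little accuracy.

The existing analysis does not explain why. It charges the substitution as an additional error. It also contains a factor $e^\eta\eta^2$, where $\eta$ is the largest deviation of a logit from its block mean, so it says little once logits vary within blocks. Nor does it tell us what another method could achieve with the same budget. This leaves a natural question: *at a given budget, what is lost by sharing the matrix, and when is a skipped block worth approximating at all?*

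We study this question in a simple model of visual tokens. Natural images carry roughly equal energy in every octave [11], and independent wavelet coefficients are a standard model of such signals [12]. Accordingly, we take the differences between sibling block means to be independent and identically distributed Gaussians at all scales. The within-block logit variance then grows without bound with the block size.

Within this model, and for a fixed query, we make three contributions.

1. We bound the error of a multilevel form of PISA that uses only block means and two shared matrices per level. For $\beta<1$, its cost at a given accuracy can be made independent of $L$.
2. For non-degenerate values, we prove a matching lower bound for all adaptive methods that read dyadic block means and covariances. It holds even though each covariance matrix depends on every token in its block.
3. We compute the exponent of keep-or-drop attention under the same routing, and find the curve on which it becomes optimal.

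## 2 Related Work

**Compensated Sparse Attention.** PISA [1], SVG-EAR [2], ClusterAttention [3] and DecoupAttn [4] approximate skipped blocks and give error bounds or error decompositions. SPLA [5] uses block variances for selection. The log-normal weight and shifted value that we use are standard Gaussian formulas. Jebraeeli [6] surveys their use in attention and corrects them for token-level selection in an i.i.d. model, also with two shared matrices. Our contribution is the optimal error for a given budget, which to our knowledge has not been determined for this kind of block access.

**Hierarchical Routing and Compression.** Coarse-to-fine selection appears in [7, 8, 9], and we claim no novelty for it. Attention coresets [10] have nearly matching worst-case bounds. They concern one subset of tokens chosen for all queries, whereas we count the blocks read adaptively for one query.

**Branching Random Walks.** Our logits form a branching random walk. Its martingale limit and free energy are classical [13, 14, 15], and the fluctuations of the martingale are also known [16]. Search on such trees was studied in [17, 18], and beam search in [21]. The closest work is by Ho and Maillard [19]. They sample the Gibbs measure approximately in time linear in the depth $n$ when $\beta<1$, and prove an $e^{\Omega(\sqrt n)}$ lower bound when $\beta>1$. Lee and Wu [20] give high-temperature samplers in total variation. From this literature we borrow the argument that an unvisited subtree keeps its prior law. We go further by finding the exact accuracy exponent of a Gibbs average at every temperature and every budget $2^{\alpha n}$, and by allowing probes that depend on whole subtrees.

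## 3 Methodology

### 3.1 Preliminaries

Vectors are rows, and the softmax scale is absorbed into the query $\boldsymbol q$. Dense attention is

$$
\boldsymbol o=\sum_{i=1}^Lp_i\boldsymbol v_i,\qquad p_i\propto\exp(\boldsymbol q\boldsymbol k_i^\top).
$$

Let $L=2^n$, and halve the sequence recursively. A *dyadic block* $u$ of level $|u|=\ell$ has $B_\ell=2^{n-\ell}$ tokens and, if $\ell<n$, two halves $u+$ and $u-$. Its means are $\bar{\boldsymbol k}_u,\bar{\boldsymbol v}_u\in\mathbb R^d$.

Let $\boldsymbol T_u$ be the empirical covariance matrix of the pairs $(\boldsymbol k_i,\boldsymbol v_i)$ in $u$. Its key-key part is $\boldsymbol G_u$ and its key-value part is $\boldsymbol H_u$. Thus $\boldsymbol H_u$ is the matrix of [1] divided by the block size. We write $\bar{\boldsymbol T}_\ell,\bar{\boldsymbol G}_\ell,\bar{\boldsymbol H}_\ell$ for the averages over level $\ell$.

**Token Model.** The *Haar detail* $\boldsymbol\xi_u=(\boldsymbol\xi_u^K,\boldsymbol\xi_u^V)$ is defined by

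$$
(\bar{\boldsymbol k}_{u\pm},\bar{\boldsymbol v}_{u\pm})=(\bar{\boldsymbol k}_u,\bar{\boldsymbol v}_u)\pm\boldsymbol\xi_u .
$$

We assume that the details are i.i.d. centered Gaussian vectors with an arbitrary covariance, scaled so that $\mathbb E\|\boldsymbol\xi^V\|^2\le1$. The overall means are zero. The query is deterministic, and we define $\beta>0$ and $\boldsymbol c$ by

$$
\sigma^2:=\operatorname{Var}(\boldsymbol q\boldsymbol\xi^{K\top})=2\beta^2\ln2,\qquad
\boldsymbol c:=\mathbb E\big[(\boldsymbol q\boldsymbol\xi^{K\top})\,\boldsymbol\xi^V\big].
$$

Each logit has variance $2\beta^2\ln L$. With $z_u=\boldsymbol q\boldsymbol\xi_u^{K\top}/\sigma$, we can write

$$
\boldsymbol\xi_u^V=z_u\boldsymbol c/\sigma+\boldsymbol\xi_u^\perp, \tag{1}
$$

where $\boldsymbol\xi_u^\perp$ is independent of $z_u$. The values are *non-degenerate* if $\boldsymbol\xi^\perp$ is not almost surely zero. This holds whenever the covariance of $\boldsymbol\xi^V$ has rank at least two.

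**Moment Methods.** A *moment method with budget $K$* knows the query, the law of the details, and all the shared matrices $\bar{\boldsymbol T}_\ell$. It probes at most $K$ dyadic blocks, of any levels and in any order, adaptively and possibly at random. A probe of $u$ returns $(\bar{\boldsymbol k}_u,\bar{\boldsymbol v}_u,\boldsymbol T_u)$. The output is any measurable function of what it has seen.

Single tokens are blocks. The class therefore contains token sampling, PISA on dyadic blocks with covariance-aware routing, and its block-wise first-order variant.

**Key Insights.** Two facts drive the analysis.

*(1) The shared matrix estimates an exact conditional expectation.* For a block of size $2^h$,

$$
\mathbb E\Big[\sum_{i\in u}e^{\boldsymbol q\boldsymbol k_i^\top}(1,\boldsymbol v_i)\,\Big|\,\bar{\boldsymbol k}_u,\bar{\boldsymbol v}_u\Big]
=2^h e^{\boldsymbol q\bar{\boldsymbol k}_u^\top+h\sigma^2/2}\,(1,\bar{\boldsymbol v}_u+h\boldsymbol c).
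$$

Here $h\sigma^2=\mathbb E[\boldsymbol q\boldsymbol G_u\boldsymbol q^\top]$ and $h\boldsymbol c=\mathbb E[\boldsymbol q\boldsymbol H_u]$. There is no Taylor remainder.

*(2) Dropping pays the $\ell_1$ norm of the unseen weights, and approximating pays their $\ell_2$ norm.* The two norms have the same exponent when a few unseen tokens dominate the rest.

### 3.2 Multilevel Piecewise Attention

**Formulation.** We apply Top-$K$ centroid routing at every level.

> **Algorithm 1 (width $K$).** Let $\mathcal S_0$ contain the whole sequence. For $\ell=1,\dots,n$:
>
> 1. Score both halves of every block in $\mathcal S_{\ell-1}$ by $\boldsymbol q\bar{\boldsymbol k}_u^\top$.
> 2. Put the $K$ highest in $\mathcal S_\ell$, or all of them if there are at most $K$. Put the others in $\mathcal U_\ell$.
> 3. Give each $u\in\mathcal U_\ell$ the weight $\omega_u=B_\ell\exp\big(\boldsymbol q\bar{\boldsymbol k}_u^\top+\tfrac12\boldsymbol q\bar{\boldsymbol G}_\ell\boldsymbol q^\top\big)$.

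The exact-or-approximate output is

$$
\widehat{\boldsymbol o}=
\frac{\sum_{i\in\mathcal S_n}e^{\boldsymbol q\boldsymbol k_i^\top}\boldsymbol v_i+\sum_\ell\sum_{u\in\mathcal U_\ell}\omega_u(\bar{\boldsymbol v}_u+\boldsymbol q\bar{\boldsymbol H}_\ell)}
{\sum_{i\in\mathcal S_n}e^{\boldsymbol q\boldsymbol k_i^\top}+\sum_\ell\sum_{u\in\mathcal U_\ell}\omega_u}. \tag{2}
$$

The keep-or-drop output $\widehat{\boldsymbol o}^{\rm drop}$ omits the sums over $\mathcal U_\ell$. The term $\boldsymbol q\bar{\boldsymbol H}_\ell$ is PISA's global correction. The term with $\bar{\boldsymbol G}_\ell$ puts blocks of different sizes on a common scale.

**Cost.** The algorithm reads the means of at most $2Kn$ blocks and no block-wise matrix. It takes $O(Knd+nd^2)$ operations per query, after $O(Ld^2)$ preprocessing that does not depend on the query.

### 3.3 Error Analysis

Fix the law of the details, the query and $\alpha\in(0,1)$. Let $L\to\infty$ with $K=L^{\alpha+o(1)}$. We write $A\lesssim A'$ if $\mathbb P(A\le L^\varepsilon A')\to1$ for every $\varepsilon>0$, and $A\asymp A'$ if this holds in both directions.

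Let $\phi(\beta)=1+\beta^2$ for $\beta\le1$, and $\phi(\beta)=2\beta$ for $\beta\ge1$. For $\theta\in\{\frac12,1\}$, define

$$
f_\theta(a)=\beta a+\frac{\beta(1-\alpha)}a+\alpha\max\{\beta a,\theta\},\qquad
E_\theta(\alpha,\beta)=\phi(\beta)-\min_{0<a\le\beta}f_\theta(a). \tag{3}
$$

Appendix A gives the minimizer explicitly. The proofs are in Appendices B–E.

> **Theorem 3.1 (Error with Shared Matrices).** If $\beta^2\le\frac{1+\alpha}{1-\alpha}$, then $\|\widehat{\boldsymbol o}-\boldsymbol o\|\lesssim L^{-E_{1/2}}$.

> **Theorem 3.2 (Lower Bound with Block-wise Matrices).** Assume non-degenerate values. For every $\beta>0$, the output $\widetilde{\boldsymbol o}$ of every moment method with budget $L^{\alpha+o(1)}$ satisfies $\|\widetilde{\boldsymbol o}-\boldsymbol o\|\gtrsim L^{-E_{1/2}}$.

> **Theorem 3.3 (Error of Dropping).** For every $\beta>0$, we have $\|\widehat{\boldsymbol o}^{\rm drop}-\boldsymbol o\|\lesssim L^{-E_1}$. If $\boldsymbol c\neq0$ and $\alpha\ne1-\beta^2$, then $\|\widehat{\boldsymbol o}^{\rm drop}-\boldsymbol o\|\asymp L^{-E_1}$.

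**Corollary 3.4 (When Approximating Is Wiser).** *If $\beta^2<\frac{1+\alpha}{1-\alpha}$, then $E_{1/2}>E_1$. Otherwise*

$$
E_{1/2}=E_1=2\beta\big(1-\sqrt{1-\alpha^2}\big).
$$

*For non-degenerate values, $E_{1/2}$ is therefore the optimal exponent of moment methods for all $\alpha$ and $\beta$. It is attained by $\widehat{\boldsymbol o}$ in the first case and by $\widehat{\boldsymbol o}^{\rm drop}$ in the second.*

For $\beta<1$, the budget need not grow with $L$. Put $\kappa=\frac12-\beta^2$ if $\beta\le\frac12$, and $\kappa=(1-\beta)^2$ if $\frac12\le\beta<1$.

**Proposition 3.5 (Length-Independent Cost).** *Let $\beta<1$.*

*(i) The original PISA formula, with $N\ge2$ dyadic blocks of size $B$ and no exact block, has error $O_{\mathbb P}(N^{-\kappa}\log N)$ uniformly in $B$.*

*(ii) Stop Algorithm 1 at level $m=\lceil\kappa^{-1}\log_2K\rceil$, and approximate the blocks of $\mathcal S_m$ as well. For every $\varepsilon>0$, the error is at most $K^{-\min\{1/2,\,1-\beta^2\}+\varepsilon}$ with probability tending to one as $K\to\infty$, uniformly in $L\ge2^m$.*

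Part (i) shows that PISA can remain accurate while the factor $e^\eta\eta^2$ in its Taylor bound diverges.

## 4 Comparison of the Exponents

Table 1 evaluates (3). These numbers come from the formula; we report no experiments.

**Table 1.** Exponents at budget $K=\sqrt L$. Larger is better.

| $\beta$ | 0.5 | 0.75 | 1 | 1.5 | 2 |
|---|---|---|---|---|---|
| Keep-or-drop, $E_1$ | 0 | 0.002 | 0.086 | 0.375 | 0.536 |
| Optimal, $E_{1/2}$ | 0.250 | 0.250 | 0.268 | 0.402 | 0.536 |

**Diffuse Attention.** If $\beta<1$ and $\alpha\le\frac{1-\beta^2}{1+\beta^2}$, the optimal error is $K^{-\min\{1/2,\,1-\beta^2\}+o(1)}$, while $E_1=0$. In this range, no moment method reaches the Monte Carlo rate $K^{-1/2}$ once $\beta^2>\frac12$. The obstacle is a rare heavy sub-block inside one of many similar-looking blocks.

**Concentrated Attention.** Approximation helps even for $\beta>1$, provided that $\alpha>\frac{\beta^2-1}{\beta^2+1}$. With a small budget, the largest missed tokens dominate the error, and averaging cannot predict them. With a larger budget these tokens are found. The remaining error then comes from many comparable terms, whose mean can be restored.

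## 5 Conclusion

On scale-invariant Gaussian tokens, sharing the covariance matrix costs nothing in the error exponent. The exponents of approximating and dropping separate exactly below the curve $\beta^2=(1+\alpha)/(1-\alpha)$.

Our results concern one query, independent of the tokens, with its own routing. The model gives every block of a level the same population covariance, so it does not cover regions with different statistics. The lower bound does not cover reordered blocks, higher moments or learned summaries. Extending the exponent to these settings, and to masks shared by a block of queries, remains open.

## Appendix A. Notation and Basic Estimates

**Notation.** We write "w.h.p." for "with probability tending to one". Let $\mu=\sqrt{2\ln2}$, so that $\sigma=\beta\mu$. The normalized scores $Z_u=\boldsymbol q\bar{\boldsymbol k}_u^\top/\sigma$ satisfy $Z_{u\pm}=Z_u\pm z_u$, with i.i.d. standard Gaussian $z_u$. Let $\mathcal F_\ell$ be generated by the details of levels less than $\ell$. The sets $\mathcal S_\ell$ and $\mathcal U_\ell$ are $\mathcal F_\ell$-measurable. Put

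$$
\Pi_\ell(\gamma)=\sum_{|u|=\ell}e^{\gamma\mu Z_u},\qquad\text{so that}\qquad\mathbb E\,\Pi_\ell(\gamma)=2^{(1+\gamma^2)\ell}.
$$

The law of total covariance gives

$$
\boldsymbol T_u=\sum_{x\subseteq u,\ |x|<n}2^{|u|-|x|}\,\boldsymbol\xi_x^\top\boldsymbol\xi_x. \tag{4}
$$

For $|u|=\ell$, define

$$
w_u=2^{-(1+\beta^2)\ell}e^{\sigma Z_u},\qquad \boldsymbol y_u=\bar{\boldsymbol v}_u-\ell\boldsymbol c,\qquad \boldsymbol X_u=w_u(1,\boldsymbol y_u).
$$

Let $\boldsymbol X^{(\ell)}=(W_\ell,\boldsymbol Y_\ell)=\sum_{|u|=\ell}\boldsymbol X_u$. Then $\boldsymbol o=n\boldsymbol c+\boldsymbol Y_n/W_n$. Gaussian concentration and a union bound over the $2L-1$ blocks give

$$
\max_u\big(\|\bar{\boldsymbol v}_u\|+\|\boldsymbol y_u\|\big)\le Cn\quad\text{w.h.p.} \tag{5}
$$

Let $\boldsymbol D_u=\boldsymbol X_{u+}+\boldsymbol X_{u-}-\boldsymbol X_u$. By (1),

$$
\mathbb E\big[e^{\pm\sigma z-\sigma^2/2}(1,\pm\boldsymbol\xi^V-\boldsymbol c)\big]=(1,0).
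$$

Given $\mathcal F_\ell$, the vectors $\boldsymbol D_u$ of level $\ell$ are therefore independent and centered. For every $\mathcal F_\ell$-measurable set $\mathcal A$ of such blocks,

$$
\mathbb E\Big[\Big\|\sum_{u\in\mathcal A}\boldsymbol D_u\Big\|^2\,\Big|\,\mathcal F_\ell\Big]\le C\sum_{u\in\mathcal A}w_u^2(1+\|\boldsymbol y_u\|)^2. \tag{6}
$$

The next lemma collects standard facts [13, 14, 15] in the form we need. For it, extend the tree to infinite depth.

**Lemma A.1.**

*(i) If $\beta<1$, then $\mathbb E\|\boldsymbol X^{(\ell+1)}-\boldsymbol X^{(\ell)}\|\le C(1+\ell)2^{-\kappa\ell}$. Almost surely, $\inf_\ell W_\ell>0$ and $\sup_\ell\|\boldsymbol X^{(\ell)}\|<\infty$.*

*(ii) For $0<a<1$, w.h.p. as $\ell\to\infty$, at least $2^{(1-a^2)\ell-o(\ell)}$ blocks of level $\ell$ have $Z_u\ge a\mu\ell-\ell^{2/3}$.*

*(iii) For every $\beta>0$, we have $\Pi_n(\beta)\asymp L^{\phi(\beta)}$. Equivalently, $W_n\asymp L^{\phi(\beta)-1-\beta^2}$.*

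*Proof.* (i) Let $r=\min\{2,1/\beta\}$, so that $\mathbb E\sum_{|u|=\ell}w_u^r=2^{-r\kappa\ell}$. Under the law tilted by $w_u^r$, the vector $\boldsymbol y_u$ is Gaussian with mean $(r-1)\ell\boldsymbol c$ and total variance at most $\ell$. By (6), the inequality $\|\cdot\|_2\le\|\cdot\|_r$ and Jensen's inequality,

$$
\mathbb E\|\boldsymbol X^{(\ell+1)}-\boldsymbol X^{(\ell)}\|\le C\Big(\mathbb E\sum_{|u|=\ell}w_u^r(1+\|\boldsymbol y_u\|)^r\Big)^{1/r}\le C'(1+\ell)2^{-\kappa\ell}.
$$

Thus $\boldsymbol X^{(\ell)}$ converges almost surely and in mean, and $\mathbb EW_\infty=1$. The limit $W_\infty$ vanishes exactly when the independent limits in both halves vanish. So $\mathbb P(W_\infty=0)$ equals its own square, and must be zero.

(ii) Apply (i) with $\beta=a$. The blocks with $|Z_u-a\mu\ell|>\ell^{2/3}$ have expected total weight $\mathbb P(|N(0,\ell)|>\ell^{2/3})\to0$. The other blocks therefore have total weight at least $1/\ell$ w.h.p. Each of them has weight at most $2^{-(1-a^2)\ell+o(\ell)}$.

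(iii) For $\beta<1$, use (i). For $\beta\ge1$, Markov's inequality gives $\Pi_n(\beta)\le\Pi_n(1)^\beta\lesssim L^{2\beta}$. Part (ii), with $a\uparrow1$, gives the reverse bound. ∎

**The Minimizer in (3).** Put

$$
a_-=\sqrt{\frac{1-\alpha}{1+\alpha}},\qquad a_+=\sqrt{1-\alpha},\qquad a_\theta^\circ=\operatorname{median}\{a_-,\theta/\beta,a_+\}.
$$

The function $f_\theta$ is strictly convex. Its formula for $a\le\theta/\beta$ is minimized at $a_+$, and its formula for $a\ge\theta/\beta$ is minimized at $a_-$. The unique minimizer in (3) is therefore

$$
a_\theta=\min\{\beta,a_\theta^\circ\}<1,\qquad\text{and}\qquad\beta a_{1/2}\le\max\{\beta a_-,\tfrac12\}. \tag{7}
$$

We always have $E_{1/2}>0$. For $\beta<1$, this follows from $f_{1/2}(\beta)<1+\beta^2$. For $\beta\ge1$, it follows from $f_{1/2}(a_{1/2})<f_{1/2}(1)=2\beta$.

Finally, define

$$
\chi(a)=\beta(a+1/a)-1-\beta^2=(\beta-a)(1-\beta a)/a .
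$$

Then

$$
f_\theta(a)-1-\beta^2=\chi(a)+\alpha\big(\max\{\beta a,\theta\}-\beta/a\big). \tag{8}
$$

## Appendix B. Error Analysis with Shared Matrices

Let $\mathcal S_\ell^c$ be the set of all level-$\ell$ blocks outside $\mathcal S_\ell$. Each lies in exactly one block of $\bigcup_{j\le\ell}\mathcal U_j$.

**Lemma B.1 (Unseen Weight).** *Let $0<a\le\min\{\beta,1\}$ and $\theta\in\{\frac12,1\}$. Simultaneously for all $\ell\le n$,*

$$
\Big(\sum_{u\in\mathcal S_\ell^c}w_u^{1/\theta}\Big)^\theta\lesssim2^{\chi(a)\ell}\,K^{\max\{\beta a,\theta\}-\beta/a}.
$$

*Proof.* Let $b=\min\{\beta/\theta,1/a\}$. Since $a\le b\le1/a$, we have $1+b^2\le b(a+1/a)$.

A block $u\in\mathcal U_j$ is outscored by $K$ blocks, so $Ke^{a\mu Z_u}\le\Pi_j(a)$. By Markov's inequality, w.h.p. $\Pi_j(a)\le n^22^{(1+a^2)j}$ for all $j$. Since $|\mathcal U_j|\le K$,

$$
\sum_{u\in\mathcal U_j}e^{b\mu Z_u}\le K\big(\Pi_j(a)/K\big)^{b/a}\lesssim K^{1-b/a}\,2^{b(a+1/a)j}.
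$$

Now replace each $u\in\mathcal U_j$ by its descendants at level $\ell$. In conditional expectation given $\mathcal F_j$, this multiplies the sum by $2^{(1+b^2)(\ell-j)}\le2^{b(a+1/a)(\ell-j)}$. Apply the conditional Markov inequality with factor $n^3$ to every pair $j\le\ell$, and sum over $j$. This gives

$$
\sum_{u\in\mathcal S_\ell^c}e^{b\mu Z_u}\lesssim K^{1-b/a}\,2^{b(a+1/a)\ell}.
$$

Since $b/\beta\le1/\theta$, the quantity in the lemma is at most

$$
2^{-(1+\beta^2)\ell}\Big(\sum_{u\in\mathcal S_\ell^c}e^{b\mu Z_u}\Big)^{\beta/b}.
$$

Substituting $\beta/b=\max\{\beta a,\theta\}$ completes the proof. ∎

Take $a=a_\theta$. By (8) and Lemma A.1(iii),

$$
\frac1{W_n}\Big(\sum_{u\in\mathcal S_\ell^c}w_u^{1/\theta}\Big)^\theta\lesssim L^{-E_\theta}\,2^{-(n-\ell)\chi(a_\theta)}. \tag{9}
$$

**Proof of Theorem 3.1.** The hypothesis says that $\beta a_-\le1$. By (7), $\chi(a_{1/2})\ge0$. For $\theta=\frac12$, the right side of (9) is thus at most $L^{-E_{1/2}}$ at every level.

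Let $\widetilde{\boldsymbol X}$ be the sum of $\boldsymbol X_u$ over $\mathcal S_n\cup\bigcup_\ell\mathcal U_\ell$. Telescoping inside each unselected block gives

$$
\boldsymbol X^{(n)}-\widetilde{\boldsymbol X}=\sum_{\ell<n}\sum_{u\in\mathcal S_\ell^c}\boldsymbol D_u .
$$

Apply the conditional Markov inequality to (6), with factor $n^2$ at each level. With (5) and (9), this gives $\|\boldsymbol X^{(n)}-\widetilde{\boldsymbol X}\|\lesssim W_nL^{-E_{1/2}}$.

Next we account for the empirical shared matrices. Let

$$
\nu_\ell=\tfrac12\big(\boldsymbol q\bar{\boldsymbol G}_\ell\boldsymbol q^\top-(n-\ell)\sigma^2\big),\qquad
\boldsymbol r_\ell=\boldsymbol q\bar{\boldsymbol H}_\ell-(n-\ell)\boldsymbol c.
$$

By (4), $\bar{\boldsymbol T}_\ell=\sum_{j=\ell}^{n-1}2^{-j}\sum_{|x|=j}\boldsymbol\xi_x^\top\boldsymbol\xi_x$. Independence gives, uniformly in $n$,

$$
\mathbb E\nu_\ell^2+\mathbb E\|\boldsymbol r_\ell\|^2\le C2^{-\ell}. \tag{10}
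$$

So w.h.p. $|\nu_\ell|$ and $\|\boldsymbol r_\ell\|$ are at most $n2^{-\ell/2}$ for all $\ell$. This bound is $o(1)$ whenever $\mathcal U_\ell\neq\emptyset$, because then $2^\ell>K$.

Obtain $\widehat{\boldsymbol X}=(\widehat W,\widehat{\boldsymbol Y})$ from $\widetilde{\boldsymbol X}$ by replacing $\boldsymbol X_u$ with $w_ue^{\nu_\ell}(1,\boldsymbol y_u+\boldsymbol r_\ell)$ for each $u\in\mathcal U_\ell$. Dividing the numerator and denominator of (2) by $L^{1+\beta^2}$ shows that $\widehat{\boldsymbol o}=n\boldsymbol c+\widehat{\boldsymbol Y}/\widehat W$. By (5), Cauchy–Schwarz and (9),

$$
\|\widehat{\boldsymbol X}-\widetilde{\boldsymbol X}\|\lesssim\sum_\ell2^{-\ell/2}\sum_{u\in\mathcal U_\ell}w_u\le\sum_\ell\Big(\sum_{u\in\mathcal U_\ell}w_u^2\Big)^{1/2}\lesssim W_nL^{-E_{1/2}}.
$$

Since $E_{1/2}>0$, we have $\widehat W\ge W_n/2$ w.h.p. Also $\|\boldsymbol Y_n/W_n\|\le Cn$ by (5). The theorem follows from

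$$
\widehat{\boldsymbol o}-\boldsymbol o=\frac{(\widehat{\boldsymbol Y}-\boldsymbol Y_n)-(\widehat W-W_n)\boldsymbol Y_n/W_n}{\widehat W}.\qquad∎
$$

## Appendix C. The Lower Bound

We find more high-scoring blocks than a method can inspect, and show that some uninspected ones contain heavy sub-blocks. We then show that covariance matrices do not reveal the contribution of these sub-blocks. The first step treats both values of $\theta$, since Appendix D needs $\theta=1$.

### C.1 Choice of Scales

For $0<a<1$ and $0\le s\le\alpha$, put

$$
t_1=\frac\alpha{1-a^2},\qquad t_2=\frac{(\alpha-s)a^2}{1-a^2},\qquad t=t(a,s)=t_1+t_2 .
$$

The function $t$ increases in $a$ and decreases in $s$. Moreover, $t(a_+,\alpha)=t(a_-,0)=1$.

Call $s$ *compatible* with $a$ if $s=\alpha$ when $\beta a<\theta$, and $s=0$ when $\beta a>\theta$. Every $s$ is compatible when $\beta a=\theta$. There is an $s^\circ$ compatible with $a_\theta^\circ$ such that $t(a_\theta^\circ,s^\circ)=1$. Indeed, take $s^\circ=\alpha$ if $\theta/\beta>a_+$, take $s^\circ=0$ if $\theta/\beta<a_-$, and otherwise use the intermediate value theorem.

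From now on, $a=a_\theta$. We choose $s$ as follows.

- If $a=a_\theta^\circ$, take $s=s^\circ$. Then $t=1$.
- Otherwise $a=\beta<a_\theta^\circ<1$ and $\chi(a)=0$. Take $s=\alpha$ if $\beta^2\le\theta$, and $s=0$ if $\beta^2>\theta$. In the latter case $s^\circ=0$ as well. Hence $s\ge s^\circ$ and $t\le1$.

In both cases $s$ is compatible with $a$, we have $t\chi(a)=\chi(a)$, and $t=1$ if $\beta\ge1$. Direct substitution and (8) give

$$
\begin{aligned}
\theta s+2\beta(at_1+t_2/a)-(1+\beta^2)t
&=t\chi(a)-\alpha\beta/a+\beta a(\alpha-s)+\theta s\\
&=f_\theta(a)-1-\beta^2 .
\end{aligned}\tag{11}
$$

Choose $a'<a$ close to $a$. Then choose $\delta>0$ so small that $\alpha':=(t_1-\delta)(1-a'^2)>\alpha$. Set

$$
b=1/a,\quad \ell_0=\lfloor(t_1-\delta)n\rfloor,\quad\ell_1=\lfloor t_1n\rfloor-2,\quad\ell_2=\lfloor tn\rfloor-2,\quad h=\ell_2-\ell_1 .
$$

Note that $(b^2-1)h=(\alpha-s)n+O(1)$.

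### C.2 Side Information

Call the blocks of level $\ell_0$ *cells*. For a cell $R$ and a level $\ell_1\le j<n$, stack the level-$j$ details in $R$ as the rows of a matrix $\boldsymbol\Xi_{R,j}$. It has $M_j=2^{j-\ell_0}\ge L^\delta/8$ rows.

We give the method the information $\mathcal I$, which consists of its random seed, all details of levels less than $\ell_1$, and all Gram matrices $\boldsymbol\Xi_{R,j}^\top\boldsymbol\Xi_{R,j}$. By (4), this determines every $\bar{\boldsymbol T}_\ell$ and the answer to every probe of level at most $\ell_0$. We answer a deeper probe by *opening* its cell, that is, by revealing all details in it. A method with budget $K$ opens at most $K$ cells.

Given $\mathcal I$, the matrices $\boldsymbol\Xi_{R,j}$ are independent. Each decision depends only on $\mathcal I$ and the cells already opened. At every stage, the unopened cells therefore retain their product law given $\mathcal I$.

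The law of $\boldsymbol\Xi_{R,j}$ is invariant under left multiplication by orthogonal matrices, which preserves its Gram matrix. Let $z_{R,j}\in\mathbb R^{M_j}$ list the variables $z_x$ of its rows. The vectors

$$
\tilde z_{R,j}=\sqrt{M_j}\;z_{R,j}/\|z_{R,j}\|
$$

are thus uniform on spheres, independent of each other, and independent of $\mathcal I$.

Gaussian and chi-square tail bounds show that, except with probability $L^{-\omega(1)}$, all $|z_x|$ are at most $n$ and all $\|z_{R,j}\|/\sqrt{M_j}$ are within $n^{-4}$ of one. Call this event $\Omega$. On $\Omega$, we have $|\tilde z_x-z_x|\le n^{-2}$ at all levels from $\ell_1$ on.

### C.3 Heavy Blocks in Unopened Cells

In each cell $R$, let $u(R)$ be the level-$\ell_1$ block with the highest score. It is determined by $\mathcal I$, and $Z_{u(R)}\ge Z_R$.

For a block $g$, put $W^{(g)}=\sum_{i\in g}w_i/w_g$. There is a constant $\lambda_0\ge1$ such that $\mathbb P(|\ln W^{(g)}|\le\lambda_0)\ge\frac12$ when $|g|=\ell_2+2$. For $\beta<1$, this follows from Lemma A.1(i). For $\beta\ge1$, such a block is a single token and $W^{(g)}=1$.

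Fix a constant $\lambda\ge9$, to be chosen in C.4. For $k\in\{1,2,3\}$, call a level-$\ell_2$ block $x\subseteq u(R)$ a *$k$-witness* if:

- (a) $Z_x-Z_{u(R)}\ge b\mu h-kn^{2/3}$;
- (b) $z_x$, $z_{x+}$ and $z_{x-}$ lie in $[\lambda-k,\lambda+k]$;
- (c) $|\ln W^{(g)}|\le k\lambda_0$ for the four grandchildren $g$ of $x$.

These conditions depend only on the array $z$ inside $u(R)$, so they can also be evaluated on $\tilde z$. On $\Omega$, the sums along any path in the two arrays differ by at most $1/n$. For large $n$, a 1-witness for $z$ is then a 2-witness for $\tilde z$, and a 2-witness for $\tilde z$ is a 3-witness for $z$.

**Lemma C.1.** *Let $\varepsilon>0$, and take $a-a'$ and $\delta$ small enough. For every moment method with budget $K=L^{\alpha+o(1)}$, w.h.p. there is a set $\mathcal X$ of 3-witnesses for $z$, lying in distinct unopened cells, with*

$$
\Big(\sum_{x\in\mathcal X}w_x^{1/\theta}\Big)^\theta\ge L^{-E_\theta-\varepsilon}\,W_n .
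$$

*Proof.* **Step 1: one cell.** Measure depths and scores relative to $u(R)$. Let $Q$ count the blocks of depth $h$ whose path has score within $n^{2/3}$ of $b\mu j$ at every depth $j\le h$. Each path is a standard Gaussian random walk. Tilting it to have drift $b\mu$ and applying Kolmogorov's maximal inequality gives

$$
\mathbb EQ\ge(1-o(1))\,2^{(1-b^2)h}e^{-b\mu n^{2/3}}=L^{s-\alpha-o(1)} .
$$

Condition on one such path. The sibling of its depth-$j$ block has score at most $b\mu j+3n^{2/3}$, and the details inside that sibling are independent of the path. By Chernoff's bound and $b>1$, the expected number of counted blocks in the sibling is at most

$$
2^{(1-b^2)(h-j)}e^{4b\mu n^{2/3}}\le L^{o(1)}.
$$

Summing over $j$ gives $\mathbb EQ^2\le L^{o(1)}\mathbb EQ$. Hence

$$
\mathbb P(Q>0)\ge(\mathbb EQ)^2/\mathbb EQ^2\ge L^{s-\alpha-o(1)}.
$$

Conditions (b) and (c) involve only details of level at least $\ell_2$. They hold for the first counted block with probability bounded below by a positive constant. A 1-witness for $z$ therefore exists with probability at least $L^{s-\alpha-o(1)}$.

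**Step 2: many cells.** Call a cell *good* if it has a 2-witness for $\tilde z$. Given $\mathcal I$, cells are good independently. By exchangeability within levels, they are good with a common deterministic probability $\pi$. Step 1 and the bound on $\mathbb P(\Omega^c)$ give $\pi\ge L^{s-\alpha-o(1)}$.

Call a cell *high* if $Z_R\ge a'\mu\ell_0-\ell_0^{2/3}$. This property is determined by $\mathcal I$. By Lemma A.1(ii), the number $J$ of high cells is at least $L^{\alpha'-o(1)}$ w.h.p. In that case $K=o(J)$ and $J\pi/L^s\to\infty$.

By Chebyshev's inequality, w.h.p. at least $J\pi/2$ high cells are good. Each newly opened cell is good with conditional probability $\pi$. So the expected number of good opened cells, given $\mathcal I$, is at most $K\pi=o(J\pi)$. By Markov's inequality, w.h.p. at least $J\pi/4\ge L^s$ cells are high, good and unopened.

**Step 3: weights.** On $\Omega$, each of these cells contains a 3-witness $x$ for $z$, and

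$$
w_x\ge L^{2\beta(a'(t_1-\delta)+t_2/a)-(1+\beta^2)t-o(1)} .
$$

The claim follows from (11) and Lemma A.1(iii) once $a-a'$ and $\delta$ are small enough. ∎

### C.4 Proof of Theorem 3.2

Take $\theta=\frac12$. Let $p_u=\sum_{i\in u}p_i$ and $\Delta_u=p_{u+}-p_{u-}$. Expanding the values in Haar details gives

$$
\boldsymbol o=\sum_{|u|<n}\Delta_u\boldsymbol\xi_u^V.
$$

Choose a unit vector $\boldsymbol e$ with $\tau^2=\operatorname{Var}(\boldsymbol\xi^\perp\boldsymbol e^\top)>0$, and put $\zeta_u=\boldsymbol\xi_u^\perp\boldsymbol e^\top/\tau$. For a cell $R$, let $z_R,\zeta_R,\Delta_R\in\mathbb R^M$ list these variables at level $\ell_2+1$, where $M=M_{\ell_2+1}$. Let $P_R$ be the orthogonal projection onto $z_R^\perp$.

**The remaining randomness.** After the method stops, condition on $\mathcal I$, the opened cells, all $z_u$, and all $\zeta_u$ outside level $\ell_2+1$. This fixes $\widetilde{\boldsymbol o}$ and every $\Delta_u$. Both $z_u$ and $\zeta_u$ are linear functions of $\boldsymbol\xi_u$, so the Gram matrices fix $\langle z_R,\zeta_R\rangle$ and $\|P_R\zeta_R\|$. Hence

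$$
(\boldsymbol o-\widetilde{\boldsymbol o})\boldsymbol e^\top=\text{constant}+\tau\sum_{R\text{ unopened}}\langle P_R\Delta_R,P_R\zeta_R\rangle . \tag{12}
$$

By C.2 and invariance under the rotations that fix $z_R$, the vectors $P_R\zeta_R$ in (12) are conditionally independent and uniform on spheres in $z_R^\perp$. Their squared radii are unconditionally $\chi^2_{M-1}$, so w.h.p. all exceed $(M-1)/2$. The conditional variance $V$ of the sum then satisfies

$$
V\ge\tfrac12\sum_{R\text{ unopened}}\|P_R\Delta_R\|^2 .
$$

Up to scaling, each nonzero summand has density proportional to $(1-y^2)^{(M-4)/2}$ on $[-1,1]$, which is log-concave. Convolution preserves log-concavity, and a log-concave density on $\mathbb R$ with variance $V$ is bounded by $V^{-1/2}$ [22]. Therefore, for every $r>0$,

$$
\mathbb P\big(\|\widetilde{\boldsymbol o}-\boldsymbol o\|\le r\ \big|\ \text{the conditioned variables}\big)\le\frac{2r}{\tau\sqrt V}. \tag{13}
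$$

**Witnesses survive the projection.** Let $x\subseteq R$ be a 3-witness. Then

$$
\Delta_{x\pm}=\frac{w_x}{W_n}\cdot\frac{e^{\pm\sigma z_x-\sigma^2}}4\Big(e^{\sigma z_{x\pm}}W^{((x\pm)+)}-e^{-\sigma z_{x\pm}}W^{((x\pm)-)}\Big).
$$

By (b) and (c), $|\Delta_{x-}|\le C_1w_x/W_n$, where $C_1$ does not depend on $\lambda$. In contrast, $\Delta_{x+}W_n/w_x$ tends to infinity with $\lambda$, uniformly over witnesses. Fix $\lambda\ge9$ so that $\Delta_{x+}\ge(2C_1+3)w_x/W_n$.

Consider the vector with entry $1$ at $x+$, entry $-z_{x+}/z_{x-}$ at $x-$, and zeros elsewhere. It is orthogonal to $z_R$. Since $0<z_{x+}/z_{x-}\le2$, its norm is less than $3$, and its inner product with $\Delta_R$ is at least $3w_x/W_n$. Thus $\|P_R\Delta_R\|\ge w_x/W_n$.

Lemma C.1 now gives $\sqrt V\ge L^{-E_{1/2}-\varepsilon}/2$ w.h.p. Taking $r=L^{-E_{1/2}-2\varepsilon}$ in (13) proves the theorem. ∎

## Appendix D. Comparison with Keep-or-Drop

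**Proof of Theorem 3.3.** Let $\rho=\sum_{i\in\mathcal S_n^c}p_i$ be the dropped mass. Equation (9), with $\theta=1$ and $\ell=n$, gives $\rho\lesssim L^{-E_1}$.

For the reverse bound, apply Lemma C.1 with $\theta=1$ to Algorithm 1. Unopened cells contain no kept token. By (b) and (c), a witness has $p_x\ge c_1w_x/W_n$ for a constant $c_1>0$. Hence

$$
\rho\asymp L^{-E_1}. \tag{14}
$$

The error of dropping is at most $2\rho\max_i\|\boldsymbol v_i\|$. With (5), this proves the upper bound.

For the lower bound, we show that dropping shifts the mean score. For a set $\mathcal A$ of tokens, define the convex function

$$
\Phi_{\mathcal A}(\gamma)=\log_L\sum_{i\in\mathcal A}e^{\gamma\mu Z_i}.
$$

Then $\Phi_{\mathcal A}'(\beta)=\mu m_{\mathcal A}/\ln L$, where $m_{\mathcal A}$ is the softmax mean of $Z_i$ on $\mathcal A$. Rescaling the query does not change the routing. So Lemma A.1(iii) and (14) give, in probability for each fixed $\gamma>0$,

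$$
\Phi_{\rm all}(\gamma)\to\phi(\gamma),\qquad\Phi_{\mathcal S_n^c}(\gamma)\to F(\gamma):=\phi(\gamma)-E_1(\alpha,\gamma).
$$

By convexity, $\Phi'_{\rm all}(\beta)\to\phi'(\beta)=2\min\{\beta,1\}$.

*Case $\alpha>1-\beta^2$.* Here $a_+<\beta$, so $a=a_1$ lies in $[a_-,a_+]$. Use the same $a$ in (3) at a fixed $\gamma$ slightly larger than $\beta$.

- If $\beta\le1$, then $a=a_+$, and $\frac{F(\gamma)-F(\beta)}{\gamma-\beta}\le2a_+<2\beta$.
- If $\beta>1$, the quotient is at most $(1+\alpha)a+(1-\alpha)/a$. This is less than $2$, since it increases strictly on $[a_-,1]$ and equals $2$ at $a=1$.

By convexity, $\Phi'_{\mathcal S_n^c}(\beta)$ is at most this quotient plus $o(1)$. So w.h.p. $m_{\rm all}-m_{\mathcal S_n^c}\ge c_2n$ for a constant $c_2>0$, and

$$
m_{\mathcal S_n}-m_{\rm all}=\frac\rho{1-\rho}\big(m_{\rm all}-m_{\mathcal S_n^c}\big)\ge c_2\rho n .
$$

*Case $\alpha<1-\beta^2$.* Here $\beta<a_+$. For $\gamma\in(a_+,1)$, we have $E_1(\alpha,\gamma)=(\gamma-a_+)^2>0$. Therefore $\Phi_{\mathcal S_n}(\gamma)\to1+\gamma^2$ and $\Phi'_{\mathcal S_n}(\gamma)\to2\gamma$ on this interval. Taking the tangent at $\gamma$ and letting $\gamma\downarrow a_+$ gives

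$$
\Phi_{\mathcal S_n}(\beta)\ge\alpha+2\beta a_+-o(1).
$$

Since $\Phi_{\mathcal S_n}(0)=\alpha+o(1)$, convexity gives $\Phi'_{\mathcal S_n}(\beta)\ge2a_+-o(1)$. As $a_+>\beta$, we again have $m_{\mathcal S_n}-m_{\rm all}\ge c_2\rho n$ w.h.p. for some $c_2>0$.

Finally, condition on all $z_u$. By (1), the error is $(m_{\mathcal S_n}-m_{\rm all})\boldsymbol c/\sigma$ plus a centered Gaussian vector. A scalar Gaussian with mean $m\neq0$ and any variance lies in $[-\epsilon|m|,\epsilon|m|]$ with probability $O(\epsilon)$. Project on $\boldsymbol c$, take $\epsilon=1/n$, and use (14). ∎

**Proof of Corollary 3.4.** The condition $\beta^2<\frac{1+\alpha}{1-\alpha}$ is equivalent to $\beta a_-<1$. If it holds, (7) gives $\beta a_{1/2}<1$. We have $f_1\ge f_{1/2}$ everywhere, and the inequality is then strict at the unique minimizer of $f_{1/2}$. Hence $E_1<E_{1/2}$.

If $\beta a_-\ge1$, then $\beta>1$ and $a_1=a_{1/2}=a_-$. Both minima equal $2\beta\sqrt{1-\alpha^2}$.

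Algorithm 1 is a moment method with budget $2Kn=L^{\alpha+o(1)}$. Optimality therefore follows from Theorems 3.1–3.3. ∎

## Appendix E. Length-Independent Cost

**Proof of Proposition 3.5.** Lemma A.1(i) gives, uniformly in $n\ge m\ge1$,

$$
\|\boldsymbol Y_m/W_m-\boldsymbol Y_n/W_n\|=O_{\mathbb P}(m2^{-\kappa m}). \tag{15}
$$

(i) With $N=2^m$ blocks and no exact block, PISA outputs

$$
\frac{\sum_{|u|=m}e^{\boldsymbol q\bar{\boldsymbol k}_u^\top}\bar{\boldsymbol v}_u}{\sum_{|u|=m}e^{\boldsymbol q\bar{\boldsymbol k}_u^\top}}+\boldsymbol q\bar{\boldsymbol H}_m=n\boldsymbol c+\frac{\boldsymbol Y_m}{W_m}+\boldsymbol r_m .
$$

The claim follows from (10), (15) and $\kappa<\frac12$.

(ii) Repeat the proof of Theorem 3.1 on the first $m$ levels. Since $2^m=K^{O(1)}$, we may read $\lesssim$ with $K$ in place of $L$. Lemma B.1, with $a=\beta$ and $\theta=\frac12$, bounds the $\ell_2$ norm of the unseen weights at each level by $K^{-\min\{1/2,\,1-\beta^2\}}$ in this sense. The only dependence on $n$ is through $\nu_\ell$ and $\boldsymbol r_\ell$, and (10) is uniform in $n$.

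Using the empirical matrices on $\mathcal S_m$ adds an error $\lesssim2^{-m/2}W_m\lesssim K^{-1}$. Hence

$$
\|\widehat{\boldsymbol o}-n\boldsymbol c-\boldsymbol Y_m/W_m\|\lesssim K^{-\min\{1/2,\,1-\beta^2\}}.
$$

By the choice of $m$, the right side of (15) is $O_{\mathbb P}(K^{-1}\log K)$. Adding the two bounds completes the proof. ∎
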